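\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\s}{\mathbf{s}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Equilibrium Aggregation Can Sort:\\ A Short Proof of Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium Aggregation encodes a set by minimizing a sum of potentials, one for each element. Bartunov, Fuchs and Lillicrap showed that with $N$ latent dimensions it approximates every continuous permutation invariant function of $N$ scalars. Their proof encodes the set by its power sums and relies on the continuous invertibility of that encoding. We give a proof in which nothing has to be inverted. A potential made of $2N$ ReLU units, built from the classical quantile loss, has the sorted input as its unique minimizer, so the target function serves as its own readout. The verification is the computation of one slope. The same computation controls the effect of approximating the potential, and shows that one latent dimension suffices if a non-convex energy may be minimized globally.
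\end{abstract}

\section{Introduction}

A neural network that operates on sets must at some point turn an unordered collection into a vector. A basic question about any such \emph{aggregation} step is whether the rest of the network can still compute every continuous function of the set. For Equilibrium Aggregation, \citet[Theorem~1]{bartunov} answered this affirmatively, using as many latent dimensions as there are set elements.

Their proof, the only one we know of, is a reduction to Deep Sets \citep{zaheer}. A quadratic potential makes the layer output the power sums $\sum_i x_i^k$, $k=1,\dots,N$, and the readout must then undo this encoding. The substance of the argument lies in two imported lemmas, which say that the power sums determine the set and that the set depends continuously on them.

Both lemmas can be avoided, because a minimization layer can return the elements themselves. The absolute loss is minimized at the median, and tilting it moves the minimizer to any other order statistic \citep{koenker}. With a different tilt in each latent coordinate, the layer sorts. A permutation invariant function takes the same value on the sorted input as on the original one, and universality follows.

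The quantile loss and the universality of sorting are both well known. Our contribution is to combine them into a proof of this theorem. The complete proof is in Section~\ref{sec:proof}; what follows it are extensions and context.

\section{Equilibrium Aggregation}

We work in the setting of \citet[Section~3.1]{bartunov}. The input is $X=(x_1,\dots,x_N)\in[0,1]^N$, with $N$ fixed and repetitions allowed. A \emph{potential} $F:[0,1]\times\R^M\to\R$ and a \emph{readout} $\rho$ define the model
\begin{equation}\label{eq:model}
\phi(X)=\rho\Big(\argmin_{\y\in\R^M}E(X,\y)\Big),
\qquad E(X,\y)=\sum_{i=1}^N F(x_i,\y).
\end{equation}
We call $E$ the \emph{energy} and $M$ the \emph{latent dimension}. As in the original theorem, the energy has no regularizer; Appendix~\ref{app:gd} shows that adding one does no harm. Table~\ref{tab} places our potential next to those of the original paper. Throughout, $u_+=\max(u,0)$ denotes the ReLU.

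\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
\bf Aggregation & \bf Potential & \bf Minimizer\\
\midrule
Median ($N$ odd) & $|y-x|$ & middle element\\
Power sums & $\sum_k (y_k/N-x^k)^2$ & $\big(\sum_i x_i^k\big)_{k=1}^N$\\
\midrule
\bf Sorting & $\sum_k \ell_k(y_k-x)$, see \eqref{eq:potential} & $X$ in increasing order\\
\bottomrule
\end{tabular}
\caption{Three potentials. The first two appear in \citet{bartunov}.}
\label{tab}
\end{table}

\section{Universal Function Approximation on Sets}

The original theorem assumes that the networks in \eqref{eq:model} are \emph{universal approximators}: every continuous function on a compact subset of Euclidean space is a uniform limit of such networks. This holds, for instance, for networks with one hidden layer and any continuous non-polynomial activation, including the ReLU \citep{leshno}. We use no other outside result.

\subsection{Universality by Sorting}\label{sec:proof}

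\begin{theorem}\label{thm}
Let $M=N$. There is a non-negative convex potential $F$, given exactly by a network with one hidden layer of $2N$ ReLU units, whose energy has a unique minimizer for every $X$ and which has the following property. For every continuous permutation invariant $\psi:[0,1]^N\to\R$ and every $\varepsilon>0$, some readout network $\rho$ achieves
\[
|\phi(X)-\psi(X)|<\varepsilon\qquad\text{for all }X\in[0,1]^N.
\]
If arbitrary continuous readouts are allowed, then $\phi=\psi$ can be achieved exactly.
\end{theorem}

\begin{proof}
Take
\begin{equation}\label{eq:potential}
F(x,\y)=\sum_{k=1}^N \ell_k(y_k-x),\qquad
\ell_k(u)=(2N-2k+1)\,u_+ + (2k-1)\,(-u)_+ .
\end{equation}
This is a sum of $2N$ ReLU units with positive weights, hence non-negative and convex. The energy splits as $E(X,\y)=\sum_k e_k(y_k)$, where $e_k(t)=\sum_i\ell_k(t-x_i)$ is continuous and piecewise linear. If $t$ is not an input and exactly $m$ inputs lie below it, then
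\begin{equation}\label{eq:slope}
e_k'(t)=(2N-2k+1)\,m-(2k-1)(N-m)=N(2m-2k+1).
\end{equation}
Let $\s=(s_1,\dots,s_N)$ list the inputs in non-decreasing order. To the left of $s_k$ we have $m\le k-1$, so the slope is negative. To the right of $s_k$ we have $m\ge k$, so the slope is positive. Hence $\s$ is the unique minimizer of the energy, and $\phi(X)=\rho(\s)$.

By permutation invariance, $\psi(X)=\psi(\s)$. So take $\rho=\psi$ for exact representation, or any network within $\varepsilon$ of $\psi$ on $[0,1]^N$ for approximation.
\end{proof}

\subsection{Other Classes of Networks}

For ReLU networks the potential is exact, and nothing more needs to be said. With other networks it may only be approximated, and we should check that the minimizer moves little. The slopes in \eqref{eq:slope} have absolute value between $N$ and $N(2N-1)$. Integrating from $s_k$ to $y_k$ and summing over $k$ gives
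\begin{equation}\label{eq:sharp}
N\|\y-\s\|_1\;\le\;E(X,\y)-E(X,\s)\;\le\;N(2N-1)\|\y-\s\|_1 .
\end{equation}

\begin{corollary}\label{cor:any}
Let $\psi$ and $\varepsilon$ be as in Theorem~\ref{thm}, and let $\mathcal Y\subset\R^N$ be any compact set containing $[0,1]^N$. Any universal class of continuous networks contains a potential $G$ and a readout $\rho$ such that $|\rho(\y)-\psi(X)|<\varepsilon$ for every $X$ and every minimizer $\y$ of $\sum_iG(x_i,\cdot)$ over $\mathcal Y$.
\end{corollary}

\begin{proof}
Choose $G$ within $\delta$ of $F$ on $[0,1]\times\mathcal Y$. The two energies then differ by at most $N\delta$. Thus a minimizer $\y$ satisfies $E(X,\y)-E(X,\s)\le 2N\delta$, and \eqref{eq:sharp} gives $\|\y-\s\|_1\le2\delta$. Extend $\psi$ to $\R^N$ by clipping each argument to $[0,1]$. The extension is uniformly continuous, so $|\psi(\y)-\psi(\s)|<\varepsilon/2$ for all $X$ once $\delta$ is small. Choose $\rho$ within $\varepsilon/2$ of $\psi$ on $\mathcal Y$.
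\end{proof}

At this level of generality a compact search region is needed, whichever potential is approximated. Universality says nothing about behavior at infinity, and there are universal classes in which no energy is bounded below. For sigmoid and tanh networks, Appendix~\ref{app:sigmoid} handles minimization over all of $\R^N$.

\subsection{Comparison to Deep Sets}

Deep Sets need $M\ge N$ for universal approximation \citep{wagstaff22}. \citet[Section~3.2]{bartunov} leave open whether Equilibrium Aggregation can manage with less. With the $\argmin$ in \eqref{eq:model} read as a global minimum, it can: we restrict the search to a curve that nearly fills the cube.

\begin{corollary}\label{cor:one}
Let $\psi$ and $\varepsilon$ be as in Theorem~\ref{thm}. There are ReLU networks $\tilde F$ and $\tilde\rho$ with latent dimension $M=1$ such that, for every $X$, the energy $\sum_i\tilde F(x_i,\cdot)$ attains its minimum on $\R$, and every minimizer $t$ satisfies $|\tilde\rho(t)-\psi(X)|<\varepsilon$.
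\end{corollary}

\begin{proof}
Let $\gamma:\R\to[0,1]^N$ be a polygonal path with finitely many pieces, constant outside a bounded interval, that comes within $\ell^1$ distance $\delta$ of every point of the cube. Its coordinates are piecewise linear functions of one variable, and hence ReLU networks. Put $\tilde F(x,t)=F(x,\gamma(t))$. The minimum is attained because $\gamma(\R)$ is compact. By the upper bound in \eqref{eq:sharp}, the minimum is at most $E(X,\s)+N(2N-1)\delta$. By the lower bound, every minimizer has $\|\gamma(t)-\s\|_1\le(2N-1)\delta$. For small $\delta$, uniform continuity gives $|\psi(\gamma(t))-\psi(X)|<\varepsilon/2$. Take $\tilde\rho=\rho\circ\gamma$, where $\rho$ is a ReLU network within $\varepsilon/2$ of $\psi$ on the cube.
\end{proof}

This corollary concerns expressiveness only. The energy is in general non-convex, its minimizer may jump as $X$ varies, and we do not claim that gradient descent finds it.

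\section{Related Work}

The argument draws on the theory of set encoders and on the description of statistics as minimizers. We discuss the closest work in each area.

\subsection{Aggregation Functions}

The power-sum encoding was analyzed by \citet{zaheer}, and \citet{wagstaff19} brought its dimension down to $N$; see \citet[Section~2.2]{wang} for a concise account. Injectivity comes from Newton's identities and the fact that a polynomial determines its roots. Continuity of the inverse comes from the continuity of roots or, more briefly, from compactness. Alternatively, one can combine the Stone--Weierstrass theorem with the fact that power sums generate the symmetric polynomials. Any of these routes proves universality of Equilibrium Aggregation through the quadratic potential in Table~\ref{tab}. Since that potential is not a finite ReLU network, one must then also control the minimizer when it is replaced by one, a step that \citet{bartunov} leave implicit. In Theorem~\ref{thm}, equation~\eqref{eq:slope} replaces all of these steps.

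Sorting is a standard way to obtain permutation invariance \citep{murphy,zhang}. \citet{wagstaff22} record that a sort followed by a universal network is universal, and this observation is the last paragraph of our proof. In these works sorting is supplied as an operation of the architecture. To apply the observation to \eqref{eq:model}, one has to obtain the sort from a potential that sees one element at a time.

\subsection{Optimization-Based Models}

\citet{gould} define robust pooling layers as minimizers of sums of penalties. \citet{cuturi} treat sorting as an optimal transport problem, in which the variable is a constrained matching between elements and ranks. The problem used here is unconstrained, has $N$ variables, and is additive over the elements.

\subsection{Statistics as Minimizers}

The function $\ell_k(y-x)$ is $2N$ times the check loss of quantile regression at level $(2k-1)/(2N)$. The computation \eqref{eq:slope} is the classical reason why this loss yields sample quantiles \citep{koenker}. These levels lie halfway between the jumps that an empirical distribution function can reach, which makes the minimizer unique. The number of dimensions needed to recover a statistic from a loss minimizer is studied as \emph{elicitation complexity}. \citet{frongillo} point out that, without regularity restrictions, one dimension is essentially always enough. Corollary~\ref{cor:one} is an approximate version of this phenomenon for finite networks, using the familiar device of a space-filling curve.

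\section{Discussion and Conclusion}

Equilibrium Aggregation is universal because it can sort. The potential that does so is a small explicit network, independent of both the target and the accuracy, and the readout only has to approximate the target itself. As in the original theorem, we have treated scalar elements and a fixed set size. We have not determined whether fewer than $N$ latent dimensions suffice when the potential is required to be convex in $\y$.

\appendix

\section{Regularization and Gradient Descent}\label{app:gd}

\paragraph{Regularization.}
Suppose $\beta\|\y\|_2^2$ is added to the energy, with $0\le\beta<N/2$. The slope in coordinate $k$ becomes $e_k'(t)+2\beta t$. For $t<s_k\le1$ this is at most $-N+2\beta<0$, and for $t>s_k\ge0$ it is at least $N$. The unique minimizer is therefore still exactly $\s$. Any larger $\beta$ is accommodated by multiplying $F$ by a constant.

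\paragraph{Gradient descent.}
Run $T$ steps on the unregularized energy from $\y^{(0)}=\mathbf 0$, with step size $1/(NT)$ and any choice of subgradient at the kinks. By \eqref{eq:slope}, each coordinate moves by at most $(2N-1)/T$ per step. Unless it equals $s_k$, it moves in the direction of $s_k$ by at least $1/T$. Hence $d_j=|y_k^{(j)}-s_k|$ satisfies
\[
d_{j+1}\le\max\{d_j-1/T,\ (2N-1)/T\}.
\]
Since $d_0\le1$, induction gives $\|\y^{(T)}-\s\|_\infty\le(2N-1)/T$ for every $X$. With the readout chosen as in Corollary~\ref{cor:any}, universality therefore also holds when the $\argmin$ is replaced by sufficiently many gradient steps.

\section{Sigmoidal Potentials on an Unbounded Latent Space}\label{app:sigmoid}

Let $\sigma$ be a continuous activation with limits $0$ at $-\infty$ and $1$ at $+\infty$; tanh is equivalent to one after an affine change of output. We show that for $\sigma$-networks, Corollary~\ref{cor:any} holds with $\mathcal Y=\R^N$, and that minimizers exist.

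Let $c$ clip its argument to $[-2,2]$, and put $\bar F(x,\y)=\sum_k\ell_k(c(y_k-x))$. The corresponding coordinate energy $\bar e_k$ equals $e_k$ on $[-1,2]$. It is non-increasing to the left of this interval and non-decreasing to the right. Both endpoints are at distance at least $1$ from $s_k$, so \eqref{eq:slope} gives $\bar e_k(t)-\bar e_k(s_k)\ge N\min\{|t-s_k|,1\}$. Summing over $k$,
\begin{equation}\label{eq:clipped}
\bar E(X,\y)-\bar E(X,\s)\ge N\min\{\|\y-\s\|_1,1\}.
\end{equation}

Each $\ell_k(c(u))$ is a linear combination of $r(u/2)$ and $r(-u/2)$, where $r(v)=\min\{v_+,1\}$. The ramp $r$ is within $1/n$ of the staircase $\frac1n\sum_{j=1}^n\mathbf 1[v\ge j/n]$. Replace each indicator by $\sigma(a(v-j/n))$. For any $v$, at most one $j$ has $|v-j/n|<1/(2n)$, and that term contributes an error of at most $(1+\sup|\sigma|)/n$. The errors of the other terms tend to zero uniformly as $a\to\infty$. Thus, for any $0<\delta<1/2$, some $\sigma$-network $G$ is within $\delta$ of $\bar F$ on all of $[0,1]\times\R^N$.

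By \eqref{eq:clipped}, every $\y$ with $\sum_iG(x_i,\y)\le\sum_iG(x_i,\s)$ satisfies $\|\y-\s\|_1\le2\delta$. This sublevel set is therefore non-empty and compact. So minimizers exist, and all of them lie within $2\delta$ of $\s$. Choosing $\delta$ and $\rho$ as in Corollary~\ref{cor:any}, with $\rho$ approximating the extended $\psi$ on $[-1,2]^N$, completes the proof.

\end{document}
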